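# THE MINIMAL ERROR CONJUGATE GRADIENT METHOD IN HILBERT SCALES HAS A CRITICAL SMOOTHING ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke proved that the minimal error conjugate gradient method, suitably stopped, is an order-optimal regularization method. This paper determines how far that result extends to Hilbert scales. The operator satisfies $\|Tx\|\asymp\|x\|_{-a}$, the iteration runs in the space of order $s>0$, and errors are measured in the space of order zero. Rates refer to solutions of smoothness $0<u\le a+2s$. For every compact operator of this kind, Hanke's stopping rule is suboptimal and can diverge. A modified rule is order-optimal if $s<a$. If $s=a$, a convergent rule exists, but a factor $|\log\delta|^{1/2}$ is lost in the worst case, where $\delta$ is the noise level. If $s>a$, there are operators for which no stopping rule converges for all solutions. On a scale of dimension $D$, the best rate that can then be guaranteed over all these operators is $\delta^{(u-u_*)/(a+u)}$, for $u>u_*=D(s-a)/(2(a+s+D))$.

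2020 *Mathematics Subject Classification.* Primary 65J20; Secondary 65F10, 47A52.

*Key words and phrases.* Ill-posed problems, minimal error method, Hilbert scales, oversmoothing, stopping rules, lower bounds.

## 1. INTRODUCTION

An ill-posed equation $Tx=y$ is often regularized in a norm that is stronger than the one in which the error is measured. The usual framework is a Hilbert scale $\mathcal X_t$ with norms $\|x\|_t=\|L^tx\|$, where $L\ge I$ is selfadjoint and unbounded in $\mathcal X=\mathcal X_0$. The operator $T:\mathcal X\to\mathcal Y$ is assumed to have a degree of ill-posedness $a>0$, that is,

$$\|Tx\|\asymp\|x\|_{-a},\qquad x\in\mathcal X. \tag{1.1}$$

The solution $x^\dagger$ and the data $y^\delta$ satisfy

$$Tx^\dagger=y,\qquad \|y-y^\delta\|\le\delta,\qquad \|x^\dagger\|_u\le\omega. \tag{1.2}$$

Natterer [12] showed that Tikhonov regularization in $\mathcal X_s$ attains the optimal error order $\omega^{a/(a+u)}\delta^{u/(a+u)}$ in $\mathcal X$ whenever $u\le a+2s$. Thus the smoothing order $s$ cannot be chosen too large, even if $x^\dagger\notin\mathcal X_s$. This principle extends to general linear filters [4] and, under further conditions, to nonlinear problems [9]. It also holds for the conjugate gradient method applied to the normal equation (CG); see Lemma 5.2 below, and [3] for CG with Hilbert scale preconditioners.

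The minimal error method (ME) of King [11] uses the same Krylov spaces as CG. Hanke [6] showed that the discrepancy principle may fail for ME, and that ME is order-optimal if it is stopped at the index which Nemirovskii's discrepancy principle [13] selects for CG. Further results on this family of methods are in [7]. General source conditions for conjugate gradient type methods are treated in [1], other stopping rules in [5], and comparisons of ME with CG on discrete problems in [10].

When ME runs in $\mathcal X_s$, Hanke's theorem bounds the error in $\mathcal X_s$. Similarly, the rates of Nemirovskii and Polyak [14] for exact data concern the minimized norm and stronger norms (cf. [2, Remark 2.6]). Neither result says what is gained in the weaker norm of $\mathcal X$, or what happens if $x^\dagger\notin\mathcal X_s$. Sharp results on these questions do not seem to be available.

It turns out that Natterer's principle holds for ME only below the critical order $s=a$. Say that the scale has *dimension* $D\in(0,\infty)$ if $L$ has an orthonormal eigenbasis with eigenvalues $\ell_j\asymp j^{1/D}$. The value $D=\infty$ will mean that no such assumption is made. Put

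$$u_*=\frac{s-a}{2}\cdot\frac{D}{a+s+D},$$

where the second factor is $1$ for $D=\infty$. For $0<u\le a+2s$ and small $\delta/\omega$, the error of the best ME iterate, in the worst case over problems with (1.1) and (1.2), has the exact order

$$\mathcal E(\delta,\omega)=\begin{cases}\omega^{\frac a{a+u}}\,\delta^{\frac u{a+u}}, & s<a,\\[3pt] \omega^{\frac a{a+u}}\,\delta^{\frac u{a+u}}\,\sqrt{\log(\omega/\delta)}, & s=a,\\[3pt] \omega^{\frac{a+u_*}{a+u}}\,\delta^{\frac{u-u_*}{a+u}}, & s>a,\ u>u_*.\end{cases} \tag{1.3}$$

If $s>a$ and $u<u_*$, all iterates may stay away from the solution even for exact data.

Sect. 2 collects the required properties of ME. In Sect. 3 it is shown that Hanke's rule fails for every $s>0$ and every compact $T$ with (1.1). Sect. 4 contains the lower bounds for $s\ge a$, which apply to all stopping rules. Sect. 5 gives an order-optimal rule for $s<a$ that needs no more iterations than Hanke's. The remaining upper bounds are proved in Sect. 6.

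## 2. THE MINIMAL ERROR METHOD IN HILBERT SCALES

Throughout, the spaces are real, (1.1) holds, and $s>0$. The letters $c,C$ denote positive constants that do not depend on $\delta$, $\omega$, the data, or the iteration index. Let

$$B=TL^{-s},\qquad A=(BB^*)^{1/2},\qquad q=\frac a{a+s},\qquad \nu=\frac{a+u}{a+s}.$$

The critical order $s=a$ corresponds to $q=1/2$. Write $E_\sigma$ for the spectral projector of $A$ belonging to $[0,\sigma]$. Negative powers of $A$ are taken on the orthogonal complement of its null space.

A standard consequence of the Heinz inequality [4, Corollary 8.22] is that $\|(B^*B)^{t/2}z\|\asymp\|z\|_{-t(a+s)}$ for $|t|\le1$, and that $(B^*B)^{t/2}$ has range $\mathcal X_{t(a+s)}$ for $0\le t\le 1$. Take $t=1-\nu$ and use the polar decomposition of $B$. It follows that, for $0\le u\le a+2s$, the operator $T$ maps $\mathcal X_u$ onto $\mathcal R(A^\nu)$, and

$$\|x\|_u\asymp\|A^{-\nu}Tx\|,\qquad\text{in particular}\qquad \|x\|\asymp\|A^{-q}Tx\|. \tag{2.1}$$

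The ME iterates in $\mathcal X_s$ are $x_k^\delta=L^{-s}z_k$, where $z_0=0$, $r_k=y^\delta-Bz_k$, $d_0=B^*r_0$, and

$$z_{k+1}=z_k+\alpha_kd_k,\qquad \alpha_k=\frac{\|r_k\|^2}{\|d_k\|^2},\qquad d_{k+1}=B^*r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}\,d_k .$$

The iteration ends if $r_k=0$ or $d_k=0$. The following facts are classical [6, 8, 11]. The residuals $r_k$ are mutually orthogonal, and so are the directions $d_k$. Moreover, $r_k=p_k(A^2)y^\delta$, where $p_k$ is the $k$th orthogonal polynomial for

$$[\varphi,\psi]=\langle\varphi(A^2)y^\delta,\psi(A^2)y^\delta\rangle,$$

normalized by $p_k(0)=1$. Define

$$S_k=\sum_{j=0}^k\|r_j\|^{-2},\qquad X_k^\delta=\frac1{S_k}\sum_{j=0}^k\frac{x_j^\delta}{\|r_j\|^{2}},\qquad R_k=y^\delta-TX_k^\delta=P_k(A^2)y^\delta. \tag{2.2}$$

By orthogonality, $\|R_k\|^2=1/S_k$, and $P_k$ minimizes $[p,p]$ over the polynomials of degree at most $k$ with $p(0)=1$. Hence $X_k^\delta$ is the CG iterate in $\mathcal X_s$. The $P_k$ are orthogonal for $[\cdot,\lambda\,\cdot]$, and their zeros are positive and simple. If $r_k=0$, put $S_k=\infty$ and $X_k^\delta=x_k^\delta$.

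Induction gives $d_k=\|r_k\|^2S_kB^*R_k$. The vectors $B^*R_k$ are therefore mutually orthogonal, and

$$z_{k+1}-z_k=\gamma_kB^*R_k,\qquad \gamma_k=\frac{\|R_k\|^2}{\|B^*R_k\|^2}=\alpha_k\|r_k\|^2S_k .$$

Consequently,

$$p_k=1-\lambda\sum_{j<k}\gamma_jP_j,\qquad \Theta_k:=|p_k'(0)|=\sum_{j<k}\gamma_j, \tag{2.3}$$

and

$$\|z_l-z_k\|^2=\sum_{k\le j<l}\gamma_j/S_j,\qquad k\le l. \tag{2.4}$$

For $\tau>1$, Hanke's stopping index is

$$k(\delta,\tau)=\min\{k:\ S_k\ge(\tau\delta)^{-2}\}.$$

It is well defined for every $x^\dagger\in\mathcal X$. Indeed, $\|R_k\|$ decreases to $\|E_0y^\delta\|\le\delta$, and it equals this value if the iteration ends at step $k$.

## 3. A DIVERGENCE RESULT

If $s<u\le a+2s$, then [6, Theorem 5.1], applied to $B$ with $2\mu=\nu-1$, yields

$$\|x^\dagger-x^\delta_{k(\delta,\tau)}\|_s=O\big(\delta^{(u-s)/(a+u)}\big).$$

The first result shows that this exponent does not improve in the weaker norm of $\mathcal X$.

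**Theorem 3.1.** *Let $T$ be compact, $\tau>1$, and $0\le u\le a+2s$. Let $\psi$ be a positive function with $\psi(\delta)\to0$ as $\delta\to0$. Then there are $x^\dagger\in\mathcal X_u$, numbers $\delta_n\to0$, and data with $\|Tx^\dagger-y^{\delta_n}\|\le\delta_n$, such that*

$$\|x^\dagger-x^{\delta_n}_{k(\delta_n,\tau)}\|\ge\psi(\delta_n)\,\delta_n^{(u-s)/(a+u)} .$$

*In particular, for $u<s$ the stopped iterates can be unbounded.*

*Proof.* Singular values $\sigma_0>\sigma_1>\dots$ of $B$, with unit vectors $f_i$ such that $Af_i=\sigma_if_i$, will be selected recursively. Put

$$y=\sum_{i\ge1}b_if_i,\qquad b_i=\sigma_i^\nu/i .$$

By (2.1), $y=Tx^\dagger$ with $x^\dagger\in\mathcal X_u$.

Suppose that $\sigma_0,\dots,\sigma_{n-1}$ have been fixed. The asymptotic statements below refer to $\sigma_n\to0$ with $n$ fixed. Let

$$h_i=\prod_{0\le j\le n,\ j\ne i}\frac{\sigma_j^2}{\sigma_j^2-\sigma_i^2},\qquad 0\le i\le n,$$

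be the values at zero of the Lagrange polynomials for the nodes $\sigma_i^2$. They are nonzero, $h_n\to1$, and $h_i=O(\sigma_n^2)$ for $i<n$. Consider the data

$$g=\sum_{i=0}^nb_if_i,\qquad b_0=\frac{\sigma_0h_0b_n}{\sigma_nh_n}=O(\sigma_nb_n),$$

and put $v=\sum_{i=0}^nv_if_i$ with $v_i=h_i/b_i$.

For every polynomial $p$ of degree at most $n$ one has $\langle v,p(A^2)g\rangle=p(0)$. The vectors $p(A^2)g$ with $p(0)=1$ therefore fill the hyperplane $\langle v,\cdot\rangle=1$ in the span of $f_0,\dots,f_n$. Also, $A^2v$ is orthogonal to $p(A^2)g$ if $\deg p<n$. Hence, for the data $g$,

$$S_n=\|v\|^2,\qquad r_n=A^2v/\|Av\|^2 .$$

Now $\sigma_0v_0=\sigma_nv_n$, $v_n\sim1/b_n$, and $v_i=O(\sigma_n^2)$ for $0<i<n$. Thus

$$\|v\|\sim\frac1{b_n},\qquad \|Av\|^2\sim\frac{2\sigma_n^2}{b_n^2},\qquad \langle r_n,f_0\rangle\sim\frac{\sigma_0b_n}{2\sigma_n}.$$

Let $\delta_n=1/(\tau\|v\|)\sim b_n/\tau$ and $y^{\delta_n}=g$. Then $k(\delta_n,\tau)=n$. Since $\sigma_n=(nb_n)^{1/\nu}$,

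$$\langle r_n,f_0\rangle-\delta_n\sim\tfrac12\sigma_0\,n^{-1/\nu}(\tau\delta_n)^{1-1/\nu}.$$

Choose $\sigma_n$ so small that the left-hand side exceeds $\|T\|\psi(\delta_n)\delta_n^{1-1/\nu}$, and that in addition

$$\delta_n\le1/n,\qquad |b_0|\le\delta_n/2,\qquad b_n\le2^{-n}\delta_m\quad(1\le m<n).$$

When the recursion is complete, the last two conditions give $\|y-y^{\delta_n}\|\le\delta_n$ for all $n$. Therefore

$$\|T\|\,\|x^\dagger-x_n^{\delta_n}\|\ge\|r_n\|-\delta_n\ge\|T\|\psi(\delta_n)\delta_n^{1-1/\nu}.$$

This is the assertion, because $1-1/\nu=(u-s)/(a+u)$. $\square$

## 4. LOWER BOUNDS FOR ARBITRARY STOPPING RULES

Theorem 3.1 rests on a single bad iterate, which a different rule might avoid. For $s>a$ all iterates can be bad.

**Theorem 4.1.** *Let $s>a$. On every Hilbert scale of dimension $D<\infty$ there is an operator $T$ with (1.1) that has the following properties.*

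*(a) There is a solution $x_*$, belonging to $\mathcal X_u$ for all $0\le u<u_*$, whose ME iterates $x_k$ for exact data satisfy $\inf_k\|x_*-x_k\|>0$. Hence no stopping rule makes ME a regularization method for $T$.*

*(b) If $u_*<u\le a+2s$ and $\delta/\omega$ is sufficiently small, then there are $x^\dagger$ and $y^\delta$ with (1.2) such that*

$$\inf_k\|x^\dagger-x_k^\delta\|\ge c\,\omega^{\frac{a+u_*}{a+u}}\delta^{\frac{u-u_*}{a+u}} .$$

*With $D=\infty$, both statements hold for $L=(I-\Delta)^{1/2}$ and $T=L^{-a}$ in $L^2(\mathbb R^m)$.*

*Proof.* Put

$$\beta=\frac{a+s}D,\qquad \nu_*=\frac{\beta q+1/2}{\beta+1}=\frac{a+u_*}{a+s}.$$

Since $q<1/2$, one has $\nu_*>q$.

The construction starts from a model with prescribed residual norms, a device that goes back to Hestenes and Stiefel [8, Sect. 18]. Let $e_1,e_2,\dots$ be the unit vectors of $\ell^2$, and define

$$B_0e_j=\tfrac12\,j^{-\beta}\Big(e_j-\frac{\rho_{j+1}}{\rho_j}e_{j+1}\Big),\qquad \rho_j=j^{-\beta q},\qquad g=e_1 .$$

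For the moment, let $A$, $E_\sigma$ and the iteration refer to $B_0$ and the data $g$.

The $k$th Krylov space of $B_0B_0^*$ and $g$ is the span of $e_1,\dots,e_k$, and $B_0^*$ maps this space onto itself. The vector

$$z_k=2\sum_{j=1}^kj^\beta\rho_je_j$$

lies in it, and its residual $r_k=\rho_{k+1}e_{k+1}$ is orthogonal to it. So these are the ME iterates.

For a unit vector $e\in\mathcal R(A^q)$ one has

$$1\le\|A^{-q}e\|\,\|A^qe\|\le\|A^{-q}e\|\,\|Ae\|^q .$$

Since $\|Ae_j\|=\|B_0^*e_j\|\le Cj^{-\beta}$, the choice of $\rho_j$ gives

$$\|A^{-q}r_k\|\ge c\qquad\text{for all }k\ge0. \tag{4.1}$$

By (2.2), $g=R_k+B_0Z_k$, where $Z_k$ is a convex combination of $z_0,\dots,z_k$. For $k\ge1$ one has $S_k\ge ck^{2\beta q+1}$ and $\|Z_k\|\le2k^{\beta(1-q)+1/2}$. Thus

$$\|E_\sigma g\|\le Ck^{-\beta q-1/2}+2\sigma k^{\beta(1-q)+1/2}.$$

For $\sigma\le1$ take $k=\lceil\sigma^{-1/(\beta+1)}\rceil$. This yields

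$$\|E_\sigma g\|\le C\sigma^{\nu_*},\qquad \sigma>0. \tag{4.2}$$

Summation over dyadic intervals shows that $g\in\mathcal R(A^\nu)$ for $0<\nu<\nu_*$. In particular, the norms in (4.1) are finite.

Properties (4.1) and (4.2) depend only on the spectral measure of $g$ with respect to $A$. It remains to realize this measure on the given scale.

Let $D<\infty$. The singular values $s_j$ of $B_0$ satisfy

$$\tfrac12(2j)^{-\beta}\le s_j\le j^{-\beta}.$$

The upper bound holds because $B_0$ is a contraction times $\operatorname{diag}(j^{-\beta})$. The lower bound holds because $B_0e_1,B_0e_3,\dots,B_0e_{2j-1}$ are orthogonal and have norms at least $\frac12(2j)^{-\beta}$. Let $f_j$ be the left singular vectors of $B_0$, let $w_j$ be the eigenvectors of $L$, and define $Tw_j=s_j\ell_j^sf_j$. Then $s_j\ell_j^s\asymp\ell_j^{-a}$, so (1.1) holds, and $BB^*=B_0B_0^*$.

Let $D=\infty$, so that $\beta=0$. The unitary map $e_j\mapsto\sqrt{2/\pi}\cos((j-\frac12)t)$ onto $L^2(0,\pi)$ turns $B_0B_0^*$ into multiplication by $\sin^2(t/2)$. The spectral measure of $e_1$ is therefore absolutely continuous on $(0,1)$. By the Fourier transform, it is also the spectral measure of a radial function $g$ with respect to $(I-\Delta)^{-(a+s)/2}$.

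In both cases put $x_*=T^{-1}g$. Then (a) follows from (2.1), (4.1) and (4.2). Its last sentence holds because exact data are admissible at every noise level.

For (b), let $\varepsilon=(\delta/\omega)^{1/\nu}$ and $\eta=c_0\delta\varepsilon^{-\nu_*}$, and take

$$y^\delta=\eta g,\qquad y=\eta(I-E_\varepsilon)g .$$

Since $q<\nu_*<\nu$, dyadic summation of (4.2) gives

$$\|A^{-\nu}(I-E_\varepsilon)g\|\le C\varepsilon^{\nu_*-\nu},\qquad \|A^{-q}E_\varepsilon g\|\le C\varepsilon^{\nu_*-q}.$$

The first estimate and (4.2) imply (1.2) if $c_0$ is small. The iterates for $y^\delta$ are $\eta x_k$, so the second estimate implies

$$\|x^\dagger-x_k^\delta\|\ge\eta\big(\|x_*-x_k\|-C\varepsilon^{\nu_*-q}\big)\ge c\,\delta\varepsilon^{-\nu_*}$$

for all $k$ when $\varepsilon$ is small. This is (b). $\square$

The next theorem includes the critical case $s=a$ and applies to a prescribed compact operator. It assumes that the singular values $\sigma_1\ge\sigma_2\ge\dots$ of $B$ satisfy

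$$\sigma_j-\sigma_{j+1}\le C\sigma_j^{1+\kappa}\qquad\text{for some }\kappa>0. \tag{4.3}$$

An example is $T=L^{-a}$ with $L=(I-\Delta)^{1/2}$ on a torus. On any scale of finite dimension, $Tw_j=j^{-\beta}\ell_j^sw_j$ is another.

**Theorem 4.2.** *Let $s\ge a$ and $0<u\le a+2s$, and let $T$ be compact with (4.3). If $\delta/\omega$ is sufficiently small, then there are $x^\dagger$ and $y^\delta$ with (1.2) such that*

$$\inf_k\|x^\dagger-x_k^\delta\|\ge c\,\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}\cdot\begin{cases}\sqrt{\log(\omega/\delta)},&s=a,\\ (\omega/\delta)^{\zeta},&s>a,\end{cases}$$

*where $\zeta>0$ depends only on $a,s,u$ and $\kappa$.*

*Proof.* The example is a discrete relative of the Jacobi weight with a mass at the origin in [6, Sect. 4]. For $0\le i,j<n$ put $t_i=i\pi/n$ and $\lambda_i=4\sin^2(t_i/2)$, and define the Chebyshev polynomials $\varphi_j$ of degree $j$ by

$$\varphi_j\big(4\sin^2(t/2)\big)=\frac{\cos((j+\frac12)t)}{\cos(t/2)} .$$

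Then $\varphi_j(0)=1$ and $|\varphi_j|\le2j+1$ on $[0,4]$. Markov's inequality gives $|\varphi_j'|\le n^3$ there. With $g_0=1$ and $g_i=\sqrt2\cos(t_i/2)$ for $i\ge1$, the matrix

$$\Phi=\big(n^{-1/2}g_i\varphi_j(\lambda_i)\big)_{i,j=0}^{n-1}$$

is the orthogonal matrix of the discrete cosine transform.

Write $H(t)=\sum_{i=1}^{n-1}i^{-2t}$, and choose

$$n=\lfloor(\omega/\delta)^\chi\rfloor,\qquad \varepsilon=\big(C_0\,\delta\sqrt{H(\nu)}/\omega\big)^{1/\nu},\qquad b=n\varepsilon .$$

Since $H(\nu)\le n$, one can fix $\chi>0$ so small that $b^\kappa=o(n^{-5})$ as $\delta/\omega\to0$.

For $1\le i<n$ let $\tilde\sigma_i$ be the largest singular value of $B$ not exceeding $b\sqrt{\lambda_i}$. Let $\tilde\sigma_0$ be a further, very small singular value. By (4.3), the numbers $\tilde\lambda_i=(\tilde\sigma_i/b)^2\in(0,4)$ satisfy $|\tilde\lambda_i-\lambda_i|\le n^{-5}$. They are therefore distinct, and $\tilde\sigma_i\asymp i\varepsilon$ for $i\ge1$. With corresponding unit eigenvectors $f_i$ of $A$, put

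$$y=\delta\sum_{i=1}^{n-1}g_if_i,\qquad y^\delta=y+\delta f_0 .$$

Then $\|A^{-\nu}y\|\le C\delta\varepsilon^{-\nu}\sqrt{H(\nu)}$, so (1.2) holds if $C_0$ is large. It will be shown that every iterate satisfies

$$\|x^\dagger-x_k^\delta\|\ge c\,\delta\varepsilon^{-q}\sqrt{H(q)}. \tag{4.4}$$

The iteration ends at $k=n$ with $Tx_n^\delta=y^\delta$. The error is then of order $\delta\tilde\sigma_0^{-q}$, and (4.4) holds if $\tilde\sigma_0$ is small enough.

For $k<n$, write $p_k(b^2\lambda)=\sum_{j\le k}\xi_j\varphi_j(\lambda)$ and regard $\xi$ as a vector in $\mathbb R^n$. Let $\tilde\Phi$ be obtained from $\Phi$ by replacing $\lambda_i$ with $\tilde\lambda_i$. Each entry changes by at most $\sqrt2\,n^{-5/2}$, so $\|\tilde\Phi-\Phi\|\le\sqrt2\,n^{-3/2}$. Orthogonality and normalization of $p_k$ mean that

$$(\tilde\Phi^T\tilde\Phi\xi)_j=0\quad(j<k),\qquad \sum_j\xi_j=1 .$$

The first relation gives $(\sum_{j<k}\xi_j^2)^{1/2}\le Cn^{-3/2}\|\xi\|$. The second then gives $|1-\xi_k|\le Cn^{-1}\|\xi\|$. Thus $\xi$ differs from the unit vector with index $k$ by $O(1/n)$.

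The coefficient vector of $r_k$ is $\delta\sqrt n\,\tilde\Phi\xi$. With $\vartheta=(k+\frac12)\pi/n$ it follows that

$$\langle y-Tx_k^\delta,f_i\rangle=\langle r_k,f_i\rangle=\delta\big(\sqrt2\cos i\vartheta+\eta_i\big)\quad(1\le i<n),\qquad \sum_i\eta_i^2\le C/n .$$

Since $\cos^2t+\cos^22t\ge7/16$ for all $t$,

$$\sum_{i=1}^{n-1}i^{-2q}\cos^2i\vartheta\ \ge\ \frac12\sum_{1\le i<n/2}(2i)^{-2q}\big(\cos^2i\vartheta+\cos^22i\vartheta\big)\ \ge\ cH(q).$$

Together with (2.1), this proves (4.4) for large $n$.

The right-hand side of (4.4) is a constant times

$$\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}\big(H(q)/H(\nu)^{q/\nu}\big)^{1/2}.$$

If $s=a$, then $q=1/2<\nu$, and the quotient is of order $\log n$. If $s>a$, then $H(q)\asymp n^{1-2q}$ and $H(\nu)\le Cn^{\max\{1-2\nu,0\}}\log n$. The quotient is then at least $cn^{\min\{1-2q,\,1-q/\nu\}}/\log n$, and this exponent is positive. The choice of $n$ completes the proof. $\square$

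*Remark.* For $s>a$ the exponent in (1.3) is thus attained by a suitable operator on every scale of finite dimension, and by the Bessel potentials on $\mathbb R^m$. For a prescribed compact operator with (4.3), Theorem 4.2 establishes the loss of some power of $\delta$, but does not identify that power.

## 5. AN ORDER-OPTIMAL STOPPING RULE

By (2.2), averages of ME iterates have small residuals. By (2.4), an iterate is close to an average of its predecessors if $\Theta_j$ has recently grown slowly compared with $S_j$. The following rule selects such an iterate, in the manner of the rising sun lemma.

**Stopping Rule 5.1.** Fix $\tau>1$ and put $t_0=(2\tau\delta)^{-2}$. Run ME up to the index $k(\delta,\tau)$. Among the indices $j\le k(\delta,\tau)$ with $S_j>t_0$, let $j(\delta)$ be one that minimizes

$$\frac{\Theta_j}{S_j-t_0}.$$

*Remark.* Both $S_j$ and $\Theta_j=\sum_{i<j}\alpha_i\|r_i\|^2S_i$ are obtained from scalars that ME computes anyway. Only the best iterate so far has to be stored, and neither $u$ nor $\omega$ is needed.

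The first lemma adapts the arguments of Nemirovskii [13] and Hanke [6, 7]. A proof is included because it is needed for $x^\dagger\notin\mathcal X_s$ as well.

**Lemma 5.2.** *Assume (1.2) with $0<u\le a+2s$, and let $k=k(\delta,\tau)$ with $\tau>1$. There is $c_1>0$ such that $\varepsilon=c_1(\delta/\omega)^{1/\nu}$ satisfies $\Theta_k\le\varepsilon^{-2}$. Moreover, for $j\le k$,*

$$\|x^\dagger-x_j^\delta\|^2\le C\delta^2\varepsilon^{-2q}+C\sum_\sigma\sigma^{-2q}\|(E_{2\sigma}-E_\sigma)r_j\|^2, \tag{5.1}$$

*where $\sigma$ runs through those of the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are less than $\|A\|$. The CG iterate satisfies*

$$\|x^\dagger-X_k^\delta\|\le C\delta\varepsilon^{-q}\le C\omega^{\frac a{a+u}}\delta^{\frac u{a+u}}. \tag{5.2}$$

*Proof.* For the bound on $\Theta_k$ assume $k\ge1$. Write $P=P_{k-1}$, $R=R_{k-1}$ and $\Pi=|P'(0)|$, and recall that $\|R\|>\tau\delta$. By (2.2), $|P_j'(0)|$ is the mean of $\Theta_0,\dots,\Theta_j$ with weights $\|r_i\|^{-2}$. Hence it increases with $j$ and does not exceed $\Theta_j$. Summation by parts gives

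$$\Theta_k=\Pi+\Gamma\|R\|^2,\qquad \Gamma=\sum_{j<k}\gamma_jS_j=\sum_{j<k}\|B^*R_j\|^{-2}. \tag{5.3}$$

If $k=1$, then $\Pi=0$. Otherwise let $\lambda_1$ be the smallest zero of $P$. Orthogonality gives $[P,\lambda P/(\lambda_1-\lambda)]=0$, so that $\|R\|^2=[1,\lambda_1P^2/(\lambda_1-\lambda)]$. The polynomial $\lambda_1P^2/(\lambda_1-\lambda)$ is nonpositive for $\lambda\ge\lambda_1$. On $[0,\lambda_1]$ it is at most $P(\lambda)\le e^{-\Pi\lambda}$. Therefore

$$\tau\delta<\|R\|\le\|e^{-\Pi A^2/2}y^\delta\|\le\delta+C\omega\Pi^{-\nu/2},$$

and $\Pi\le C(\omega/\delta)^{2/\nu}$.

Next choose $\eta=c(\delta/\omega)^{1/\nu}$ so small that $\Pi\eta^2\le1$ and $\|E_\eta y\|\le(\tau-1)\delta/2$. Then $0\le P_j\le1$ on $[0,\eta^2]$ for $j<k$. The convex combination

$$v=\Gamma^{-1}\sum_{j<k}\|B^*R_j\|^{-2}R_j$$

thus satisfies $\|E_\eta v\|\le\|E_\eta y^\delta\|\le(\tau+1)\delta/2$. Also $\|B^*v\|^2=1/\Gamma$ by orthogonality. The minimality of $R$ yields

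$$\|R\|\le\|v\|\le\frac{\tau+1}{2\tau}\|R\|+\eta^{-1}\Gamma^{-1/2}.$$

So $\Gamma\|R\|^2\le C\eta^{-2}$, and (5.3) proves the bound on $\Theta_k$.

For $i<k$ one now has $0\le P_i\le1$ on $[0,\varepsilon^2]$. By (2.3), $0\le1-p_j(\lambda)\le\lambda/\varepsilon^2$ on this interval for all $j\le k$. Use the two representations

$$y-Tx_j^\delta=p_j(A^2)y+(I-p_j(A^2))(y-y^\delta)=r_j+(y-y^\delta).$$

The first gives

$$\|A^{-q}E_\varepsilon(y-Tx_j^\delta)\|\le C\omega\varepsilon^{\nu-q}+\delta\varepsilon^{-q}\le C\delta\varepsilon^{-q}.$$

The second gives

$$\|A^{-q}(I-E_\varepsilon)(y-Tx_j^\delta)\|\le\|A^{-q}(I-E_\varepsilon)r_j\|+\delta\varepsilon^{-q}.$$

With (2.1) this proves (5.1). Since $P_k$ is a convex combination of $p_0,\dots,p_k$, the same estimates hold for $X_k^\delta$ and $R_k$. Then $\|R_k\|\le\tau\delta$ gives (5.2). $\square$

To estimate the sum in (5.1), it is convenient to let iterate $j$ occupy the interval $(S_{j-1},S_j]$ of length $\|r_j\|^{-2}$, where $S_{-1}=0$. Accordingly, write $k[t]=\min\{j:S_j\ge t\}$.

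**Lemma 5.3.** *Let $0<t'<t''$, and suppose that $k[t'']$ is defined. Then, for $t'\le t\le t''$ and $\sigma>0$,*

$$\|E_\sigma r_{k[t]}\|^2\le\frac2{t''-t'}+\frac{2\sigma^2}{t'}\big(\Theta_{k[t'']}-\Theta_{k[t']}\big).$$

*Proof.* Let $h=t''-t'$, and let $h_j$ be the length of $[t',t'']\cap(S_{j-1},S_j]$. Put $\bar z=h^{-1}\sum h_jz_j$ and $\bar r=y^\delta-B\bar z$. Since $h_j\|r_j\|^2\le1$ and $\sum h_j=h$,

$$\|\bar r\|^2=h^{-2}\sum_jh_j^2\|r_j\|^2\le1/h .$$

One has $S_j\ge t'$ for $j\ge k[t']$. By (2.4), any two iterates with indices between $k[t']$ and $k[t'']$ have squared distance at most $(\Theta_{k[t'']}-\Theta_{k[t']})/t'$. The same bound holds for $\|\bar z-z_{k[t]}\|^2$. The assertion follows from $r_{k[t]}=\bar r+B(\bar z-z_{k[t]})$ and $\|E_\sigma B\|\le\sigma$. $\square$

**Theorem 5.4.** *Let $0<s<a$, and let $j(\delta)$ be chosen by Stopping Rule 5.1. If (1.2) holds with $0<u\le a+2s$, then*

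$$\|x^\dagger-x^\delta_{j(\delta)}\|\le C\,\omega^{\frac a{a+u}}\delta^{\frac u{a+u}},$$

*where $C$ depends only on $a,s,u,\tau$ and the constants in (1.1). For every $x^\dagger\in\mathcal X$, the error tends to zero as $\delta\to0$, uniformly over data with $\|Tx^\dagger-y^\delta\|\le\delta$.*

*Proof.* Let $j=j(\delta)$, let $k$ and $\varepsilon$ be as in Lemma 5.2, and let $K$ be the minimum in the stopping rule. If $r_j=0$, the bound follows at once from (5.1). So assume $S_j<\infty$. Since $S_k\ge4t_0$,

$$K\le\frac{\Theta_k}{3t_0}\le\frac1{3t_0\varepsilon^2}.$$

For $0<t\le S_j$ one has $\Theta_{k[t]}\ge K(t-t_0)$. This is trivial for $t\le t_0$, and follows from the definition of $K$ for $t>t_0$. As $\Theta_j=K(S_j-t_0)$, it follows that

$$\Theta_j-\Theta_{k[t]}\le K(S_j-t).$$

Given $\sigma\ge\varepsilon$, apply Lemma 5.3 with $t=t''=S_j$ and $t'=S_j-t_0\varepsilon/(2\sigma)\ge t_0/2$. The result is

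$$\|E_\sigma r_j\|^2\le\frac{4\sigma}{t_0\varepsilon}+2K\sigma\varepsilon\le C\delta^2\,\frac\sigma\varepsilon .$$

The sum in (5.1) is therefore at most $C\delta^2\varepsilon^{-1}\sum_\sigma\sigma^{1-2q}$. Because $s<a$ means $q>1/2$, this is at most $C\delta^2\varepsilon^{-2q}$, which proves the error bound.

Convergence follows by an approximation argument of the kind introduced by Plato [15]. If $x^\dagger=0$, then $k(\delta,\tau)=0$ and the error vanishes. Otherwise define

$$F(\sigma)^2=\|E_\sigma y\|^2+\sigma^2\|A^{-1}(I-E_\sigma)y\|^2=\int\min\{1,\sigma/t\}^2\,d\|E_ty\|^2 .$$

The function $F$ is positive, continuous and nondecreasing. Since $0<q<1$, Fubini's theorem gives

$$\int_0^\infty F(\sigma)^2\sigma^{-2q}\,\frac{d\sigma}\sigma=C\|A^{-q}y\|^2<\infty, \tag{5.4}$$

so that $F(\sigma)=o(\sigma^q)$ as $\sigma\to0$. By (2.1), the elements $x^{(\sigma)}=T^{-1}(I-E_\sigma)y$ satisfy

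$$\|x^{(\sigma)}\|_s\le CF(\sigma)/\sigma,\qquad \|y-Tx^{(\sigma)}\|\le F(\sigma),\qquad x^{(\sigma)}\to x^\dagger\quad(\sigma\to0). \tag{5.5}$$

For small $\delta$ choose $\sigma$ with $F(\sigma)=(\tau-1)\delta/2$. Then $\sigma\to0$ as $\delta\to0$, and $y^\delta$ approximates $Tx^{(\sigma)}$ with noise level $\delta'=(\tau+1)\delta/2$. The rule depends on $\tau$ and $\delta$ only through $\tau\delta=\tau'\delta'$, where $\tau'=2\tau/(\tau+1)>1$. The error bound with $u=s$ therefore gives

$$\|x^{(\sigma)}-x^\delta_{j(\delta)}\|\le C\big(F(\sigma)/\sigma\big)^q\delta^{1-q}\le CF(\sigma)\sigma^{-q}\to0 .$$

In view of (5.5), the proof is complete. $\square$

## 6. THE ATTAINABLE ACCURACY AT AND BEYOND THE CRITICAL ORDER

It remains to show that the lower bounds of Sect. 4 are sharp. Although Hanke's rule fails for each fixed $\tau$, it attains (1.3) in mean square when $\tau$ is drawn at random from an interval.

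A deterministic choice is also possible. Let $i(\delta)\le k(\delta,\tau)$ be the index of an ME iterate that is nearest in $\mathcal X$ to $X^\delta_{k(\delta,\tau)}$. This choice serves to settle what ME can achieve. In practice one would keep the CG iterate itself.

**Theorem 6.1.** *Let $s>0$ and $\tau>1$, and let the scale have dimension $D\le\infty$. Assume (1.2) with $0<u\le a+2s$ and $\delta\le\omega/2$, and with $u>u_*$ if $s>a$. Then*

$$\frac1\tau\int_\tau^{2\tau}\|x^\dagger-x^\delta_{k(\delta,\tau')}\|^2\,d\tau'\le C\,\mathcal E(\delta,\omega)^2 \tag{6.1}$$

*and*

$$\|x^\dagger-x^\delta_{i(\delta)}\|\le C\,\mathcal E(\delta,\omega). \tag{6.2}$$

*If $s=a$, then for every $x^\dagger\in\mathcal X$ one has $x^\delta_{i(\delta)}\to x^\dagger$ as $\delta\to0$, uniformly over data with $\|Tx^\dagger-y^\delta\|\le\delta$.*

*Proof.* Let $t_0$, $k$ and $\varepsilon$ be as in Sect. 5. Substitute $t=(\tau'\delta)^{-2}$ and use (5.1). The left-hand side of (6.1) is then bounded by

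$$C\delta^2\Big(\varepsilon^{-2q}+\sum_\sigma\sigma^{-2q}G(\sigma)\Big),\qquad G(\sigma)=\int_{t_0}^{4t_0}\|(E_{2\sigma}-E_\sigma)r_{k[t]}\|^2\,dt. \tag{6.3}$$

Divide $[t_0,4t_0]$ into $n=\lceil\sigma/\varepsilon\rceil$ intervals of equal length, and apply Lemma 5.3 to each of them with $2\sigma$ in place of $\sigma$. The increments of $\Theta$ add up to at most $\Theta_k\le\varepsilon^{-2}$. Hence

$$G(\sigma)\le2n+\frac{24\sigma^2}{n\varepsilon^2}\le C\,\frac\sigma\varepsilon,\qquad \sigma\ge\varepsilon. \tag{6.4}$$

The sum in (6.3) is thus at most $C\varepsilon^{-1}\sum_\sigma\sigma^{1-2q}$. This is bounded by $C\varepsilon^{-2q}$ if $s<a$, by $C\varepsilon^{-1}\log(\omega/\delta)$ if $s=a$, and by $C\varepsilon^{-1}$ if $s>a$. This proves (6.1), except when $s>a$ and $D<\infty$.

In that case let $\beta$ and $\nu_*$ be as in the proof of Theorem 4.1. By (1.1), the singular values of $B$ are $O(j^{-\beta})$. Since iterate $j$ occupies an interval of length $\|r_j\|^{-2}$, Bessel's inequality gives the second estimate

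$$G(\sigma)\le\sum_{j:\,r_j\ne0}\frac{\|(I-E_\sigma)r_j\|^2}{\|r_j\|^2}\le\operatorname{rank}(I-E_\sigma)\le C\sigma^{-1/\beta}. \tag{6.5}$$

Use (6.4) for $\sigma\le\sigma_*=\varepsilon^{\beta/(\beta+1)}$ and (6.5) for $\sigma>\sigma_*$. Both parts are geometric sums, and

$$\sum_\sigma\sigma^{-2q}G(\sigma)\le C\big(\varepsilon^{-1}\sigma_*^{1-2q}+\sigma_*^{-2q-1/\beta}\big)=2C\varepsilon^{-2\nu_*}.$$

As $\nu_*>q$ and $\delta\varepsilon^{-\nu_*}\asymp\mathcal E(\delta,\omega)$, this completes the proof of (6.1).

The definition of $i(\delta)$ implies

$$\|x^\dagger-x^\delta_{i(\delta)}\|\le\min_{j\le k}\|x^\dagger-x_j^\delta\|+2\|x^\dagger-X_k^\delta\|. \tag{6.6}$$

All indices in (6.1) are at most $k$. So (6.2) follows from (6.1) and (5.2).

Finally, let $s=a$ and $0\ne x^\dagger\in\mathcal X$; the case $x^\dagger=0$ is again trivial. The last term of (6.6) tends to zero, by the approximation argument in the proof of Theorem 5.4 applied to (5.2).

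For the first term fix a small $\sigma$ and let $\delta\le F(\sigma)$. By (5.5), $y^\delta$ approximates $Tx^{(\sigma)}$ with noise level $2F(\sigma)$. Moreover, $k(2F(\sigma),\tau')\le k(\delta,\tau)$ for $\tau'\ge\tau$. Hence (6.1) with $u=s$ gives

$$\min_{j\le k(\delta,\tau)}\|x^\dagger-x_j^\delta\|\le\|x^\dagger-x^{(\sigma)}\|+C\big(F(\sigma)^2\sigma^{-1}\log(1/\sigma)\big)^{1/2}.$$

The integral (5.4) with $q=1/2$ is finite, whereas $1/(\sigma\log(1/\sigma))$ is not integrable at zero. Therefore

$$\liminf_{\sigma\to0}F(\sigma)^2\sigma^{-1}\log(1/\sigma)=0 .$$

So $\sigma$ can be chosen to make the bound arbitrarily small, and the first term of (6.6) tends to zero as well. $\square$
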